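# How Informative Is a Random Sender?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persuasion game of Deori and Kulkarni, a receiver tries to identify a uniformly distributed symbol from an alphabet of size $q$, and the sender's utility depends on the symbol and on the guess. The *informativeness* of the sender is the least expected number of symbols identified in equilibrium. We ask how large it is when the utilities of wrong guesses are independent copies of a random variable $\xi$ with $\mathbb P(\xi>0)>0$.

For laws in the Gumbel or Weibull domain of attraction it is asymptotic to $1/\mathbb P(\xi>t)$, where $t=(q-1)\mathbb E(\xi-t)_+$. This gives $\sqrt{q/2}$ for utilities uniform on $[0,1]$ and $q/(2\ln q)$ for centred Gaussian ones. For an arbitrary fixed law, informativeness is $o(q)$ in probability if and only if $\xi$ is bounded above or has a rapidly varying tail. For every slowly varying tail it is asymptotic to $q/e$. For densities proportional to $e^{-|u|^\beta}$, its ratio to the informativeness of the deterministic game tends to $1/(\beta\ln 2)$. Finally, for utilities uniform on $[0,1]$ we find the second-order term of the game value, and show that the optimal policy recommends $q^{3/4}$ different symbols, up to logarithmic factors.

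## 1. Introduction

A dealer knows which of $q$ items is in a sealed box, and a buyer wants to identify it. The dealer earns a commission that depends on the item and on what the buyer takes it to be. He announces a rule for describing items, and the buyer then names the item that best explains the description. The dealer cannot simply say whatever pays most, since a description is believed only if it is used for the named item at least as often as for any other.

Deori and Kulkarni [1] turned this restriction into a linear program. They called the amount of truth that survives in equilibrium the *informativeness* of the sender. It lies between $1$ and $q$, and they computed it for utilities supported on stars, and on chains and cycles with equal weights. These utilities are sparse and highly structured. A dealer with a large catalogue has some stake in every possible confusion, and the stakes need not follow a pattern. How much does such a dealer reveal?

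### 1.1 Main findings

We draw the utilities of wrong guesses independently from the law of a random variable $\xi$ with $\mathbb P(\xi>0)>0$, and let $q\to\infty$. Informativeness is then governed by the upper tail of $\xi$.

For regular light tails the answer is a formula from job search. Let $t$ be the reservation wage of a worker who draws offers from the law of $\xi$ and discounts by $1-1/q$. Informativeness is asymptotic to the expected number of offers she examines before accepting one (Theorem 3.1). We also characterize the laws for which the receiver is almost always wrong (Theorem 4.3). For the heaviest tails, he is right with probability tending to $1/e$ (Theorem 4.4).

| Law of $\xi$ | Informativeness |
|---|---|
| $+1$ with probability $p$, otherwise $-1$, where $qp\to\infty$ | $\sim 1/p$ |
| uniform on $[0,1]$ | $\sim\sqrt{q/2}$ |
| centred Gaussian | $\sim q/(2\ln q)$ |
| centred Laplace | $\sim q/\ln q$ |
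| standard lognormal | $\sim q/\sqrt{2\ln q}$ |
| Pareto | of order $q$ |
| slowly varying tail | $\sim q/e$ |

In [1], informativeness is compared with its counterpart in a deterministic game [2], and neither is found to bound the other in general. For densities proportional to $e^{-|u|^\beta}$ we locate the crossover at $\beta=1/\ln2$ (Corollary 3.3). A Gaussian sender reveals less in the randomized game, and a Laplace sender reveals more.

Our last result describes the optimal policy for utilities uniform on $[0,1]$. A policy that recommends all $q$ symbols attains the sender's loss to first order, which gives no hint of what the exact optimum does. We show that it recommends about $q^{3/4}$ symbols, the geometric mean of the alphabet size and the informativeness (Theorem 5.6).

### 1.2 Related work and organization

The game is an instance of Bayesian persuasion [3]. Kamenica and Lin [4] use random payoffs to ask how often commitment is valuable. Persuasion with few signals is studied in [5, 6]. We know of no earlier analysis of informativeness for random utilities.

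The program of [1] is presented there as an assignment problem with side constraints. Our question is thus a relative of the random assignment problem [7] and of random zero-sum games [8]. The program is also a facility location relaxation, and the closest earlier work is the probabilistic analysis of the $k$-median relaxation by Ahn, Cooper, Cornuéjols and Frieze [9], which includes independent uniform costs. Pairing an evenly spread primal solution with nearly constant prices, as we do in Section 3, is an idea from that work. For uniform utilities, the leading term of the sender's loss is an analogue of their estimate. Here we determine the trace of the optimal solutions across tails, and in the uniform case their support and the next term of the value.

Section 2 sets up the problem. Sections 3 and 4 treat light and heavy tails, Section 5 studies the optimal policy for uniform utilities, and Section 6 concludes.

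## 2. Problem formulation

### 2.1 Notation

We write $n=q-1$ and $u_+=\max(u,0)$. An event holds *whp* if its probability tends to one as $q\to\infty$. For random quantities, $A\sim B$ means that $A/B\to1$ in probability. The letters $C,c$ denote positive constants that may change from line to line.

### 2.2 The game and its linear program

A symbol $x$ is drawn uniformly from $\mathcal X=\{1,\dots,q\}$. The sender commits to a randomized signalling rule, and the receiver guesses a most likely symbol $z$. The sender obtains $\mathscr U(z,x)$, with $\mathscr U(x,x)=0$. We call $\mathscr U(z,\cdot)$ row $z$ and $\mathscr U(\cdot,x)$ column $x$.

Let $\mu(z|x)$ be the probability that $x$ is guessed as $z$, and put
$$y_z=\mu(z|z),\qquad Y(\mu)=\sum_z y_z,\qquad V(\mu)=\sum_{z,x}\mu(z|x)\,\mathscr U(z,x).$$
A conditional distribution $\mu$ is *feasible* if it obeys the trust constraints $\mu(z|x)\le y_z$ for all $z,x$. It is *optimal* if it maximizes $V$ among feasible distributions. We use two results of [1, Theorems 3.5 and 4.4]:

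- The Stackelberg game value $\mathscr U^*$ is the maximum of $V$.
- The informativeness $\mathfrak I(\mathscr U)$ is the minimum of $Y$ over optimal $\mu$.

The receiver is right with probability $Y(\mu)/q$. All our estimates hold for all optimal $\mu$ simultaneously, and hence for $\mathfrak I(\mathscr U)$.

**Lemma 2.1.** *For every feasible $\mu$ and every $w\in\mathbb R^{\mathcal X}$,*
$$V(\mu)\le\sum_x w_x+\sum_z y_z\Big[\sum_{x\ne z}(\mathscr U(z,x)-w_x)_+-w_z\Big].$$

*Proof.* Write $V(\mu)=\sum_xw_x(1-y_x)+\sum_{z\ne x}\mu(z|x)(\mathscr U(z,x)-w_x)$ and use $0\le\mu(z|x)\le y_z$. ∎

The dual program minimizes $\sum_xw_x$ subject to all the brackets being nonpositive. Its value is $\mathscr U^*$.

### 2.3 The random sender

From now on the entries $\mathscr U(z,x)$ with $z\ne x$ are independent copies of $\xi$. We write $\bar F(u)=\mathbb P(\xi>u)$ and assume $\bar F(0)>0$.

## 3. Informativeness for light tails

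### 3.1 The reservation value

In this subsection the law of $\xi$ may depend on $q$, and $\mathbb E\xi_+<\infty$. Let $t>0$ be the unique root of
$$t=n\,\mathbb E(\xi-t)_+ .$$
This is the reservation wage equation of job search [10]. Put
$$p=\bar F(t),\qquad k=np,\qquad m=\mathbb E[\xi-t\mid\xi>t]=t/k,\qquad G(s)=\bar F(t+sm)/p .$$
The equation has a direct meaning in the game. A symbol gives up about $t$ by being truthful, and this allows about $k$ other symbols to gain $m$ each by imitating it.

**Theorem 3.1.** *Suppose that, as $q\to\infty$,*

- (R1) $k\to\infty$;
- (R2) $\mathbb E[(\xi-t)^4\mid\xi>t]=O(m^4)$;
- (R3) $\lim_{s\to0}\limsup_{q}|G(s)-1|=0$.

*Then $\mathfrak I(\mathscr U)\sim1/\bar F(t)$ and $\mathscr U^*=q\,(t+o_P(m))$.*

*Proof.* Put $e_{zx}=(\mathscr U(z,x)-t)/m$ and
$$W(\mu)=\frac{V(\mu)-qt}{m}=\sum_{z\ne x}\mu(z|x)e_{zx}-kY(\mu).$$

*Lower bound on $W$.* Fix $\eta\in(0,1)$ and let $y=(1+\eta)/k$. Suppose column $x$ has at least $1/y$ entries with $e_{zx}>0$. Then set $\mu(x|x)=y$ and divide the remaining mass equally among those entries. Otherwise set $\mu(x|x)=1$. This $\mu$ is feasible.

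By Chernoff's bound the second case has probability at most $e^{-\eta^2k/8}$, and it contributes $-k$ to $W$. In the first case the contribution has conditional mean $(1-y)-(1+\eta)$ and, by (R2), bounded second moment. The columns are independent, so $W(\mu)\ge-2\eta q$ whp. As $\eta$ is arbitrary,
$$\max W\ge-o_P(q).\tag{1}$$

*Upper bound on $W$.* Fix $\eta>0$ and a small $s$ of either sign. Let $R_z=\sum_{x\ne z}(e_{zx}-s)_+$, so that $\mathbb ER_z=k(1-\int_0^sG)$. By (R2) and (R3), each summand has second and fourth moments $O(p)$. Hence $\mathbb E(R_z-\mathbb ER_z)^4=O(k^2)$, and
$$\mathbb E(R_z-\mathbb ER_z-\eta k)_+\le O(k^2)/(\eta k)^3\to0 .$$
Apply Lemma 2.1 with $w\equiv t+sm$ and use $y_z\le1$. Uniformly over feasible $\mu$,
$$W(\mu)\le sq+\sum_zy_z(R_z-k-s)\le sq-kY(\mu)\Big(\int_0^sG-\eta+\frac sk\Big)+o_P(q).\tag{2}$$

For $s>0$ and $\eta$ small, the bracket in (2) is positive. So $\max W\le sq+o_P(q)$, which with (1) gives the claim about $\mathscr U^*$.

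Now let $\mu$ be optimal. Apply (1) and (2) at $s>0$ and at $-s$, and use that $G$ is nonincreasing:
$$\frac{s-o_P(1)}{sG(-s)+\eta+s/k}\le\frac{kY(\mu)}q\le\frac{s+o_P(1)}{sG(s)-\eta}.$$
Let $q\to\infty$, then $\eta\to0$, then $s\to0$. By (R3), $Y(\mu)\sim q/k\sim1/p$. ∎

**Corollary 3.2.** *The conclusions of Theorem 3.1 hold for every fixed law with $\bar F(0)>0$ in the maximum domain of attraction of a Gumbel or Weibull law.*

*Proof.* We use the following standard facts [11, 12]. There are $\gamma\le0$ and a positive function $a$ such that, as $u$ increases to the right endpoint of the law:

- $a(u)/u\to0$;
- $\bar F(u+sa(u))/\bar F(u)\to(1+\gamma s)^{-1/\gamma}$ whenever $1+\gamma s>0$, where the limit is $e^{-s}$ for $\gamma=0$;
- the moments of $(\xi-u)/a(u)$ given $\xi>u$ converge to those of the limit law.

The root $t$ tends to the right endpoint, so $m\sim a(t)/(1-\gamma)$. Conditions (R1)–(R3) follow. ∎

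*Example 3.1.*

(a) Let $\xi=\pm1$ with $\mathbb P(\xi=1)=p$ and $qp\to\infty$. Then $t=k/(k+1)$, $m=1-t$ and $G=1$ near zero. So $\mathfrak I\sim1/p$.

(b) Let the right endpoint be $1$, with $\bar F(1-u)\sim cu^\beta$ as $u\downarrow0$, where $\beta>0$. Then $(1-t)^{\beta+1}\sim(\beta+1)/(cq)$, and
$$\mathfrak I\sim c^{-1/(\beta+1)}\big(q/(\beta+1)\big)^{\beta/(\beta+1)}.$$
For the uniform law on $[0,1]$ this is $\sqrt{q/2}$.

(c) Let $\xi$ have density proportional to $e^{-|u|^\beta}$, with $\beta>0$. Then $m\sim t^{1-\beta}/\beta$ and $t^\beta\sim\ln q$. So $k\sim\beta\ln q$ and $\mathfrak I\sim q/(\beta\ln q)$. Rescaling $\xi$ does not change $\mathfrak I$.

(d) For the standard lognormal law, $k\sim\ln t\sim\sqrt{2\ln q}$. □

### 3.2 Comparison with the deterministic game

In the deterministic game of [2], the sender maximizes her worst-case utility symbol by symbol. By [2, Theorem 4.1], its informativeness $\mathcal I(\mathscr U)$ is the clique cover number of the graph that joins $x$ and $z$ when both $\mathscr U(z,x)\ge0$ and $\mathscr U(x,z)\ge0$.

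**Corollary 3.3.** *If $\xi$ has density proportional to $e^{-|u|^\beta}$ with $\beta>0$, then $\mathfrak I(\mathscr U)/\mathcal I(\mathscr U)\to1/(\beta\ln2)$ in probability.*

*Proof.* The graph is $G(q,1/4)$, so $\mathcal I$ is the chromatic number of $G(q,3/4)$. By Bollobás' theorem [13], this is asymptotic to $q/(2\log_4q)=q\ln2/\ln q$. Now use Example 3.1(c). ∎

## 4. Informativeness for heavy tails

In this section the law of $\xi$ is fixed and need not have any moments.

### 4.1 When is the receiver almost always wrong?

We first show that the receiver is never right much more than half of the time.

**Proposition 4.1.** *Whp, every optimal $\mu$ has $Y(\mu)\le q/2+O(\ln q)$.*

*Proof.* Call $z$ *slack* if $y_z>\mu(z|x)$ for all $x\ne z$. Suppose $x$ and $z$ are slack and $\mathscr U(z,x)>0$. Moving a little mass from $\mu(x|x)$ to $\mu(z|x)$ would then be a feasible improvement. So no entry between slack symbols is positive, and a union bound shows that whp there are $O(\ln q)$ slack symbols.

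Every other $z$ has $y_z\le\sum_{x\ne z}\mu(z|x)$. Summing gives $Y\le(q-Y)+O(\ln q)$. ∎

A lower bound comes from small configurations that force the sender to be truthful.

**Lemma 4.2.** *Fix $\theta>1$ and $c>0$. There is $\delta>0$ with the following property. Suppose that, along a sequence of values of $q$, there are levels $a>0$ with $q\bar F(a)\le2$ and $q\bar F(\theta a)\ge c$. Then along that sequence, whp, every optimal $\mu$ has $Y(\mu)\ge\delta q$.*

*Proof.* Fix an integer $K>1/(\theta-1)$. Say that $x$ is *devoted* to $z$ if $\mathscr U(z,x)>\theta a$ and the other entries of column $x$ are at most $a$. Call $z$ a *hub* if all entries of column $z$ are at most $a$ and at least $K$ symbols are devoted to $z$.

We claim that the values of $y$ on a hub and its devoted symbols sum to at least one. Suppose not. Then $y_z<1$, and every devoted $x$ puts positive mass on wrong guesses other than $z$. In column $z$, move a small mass $\epsilon$ from wrong guesses to the diagonal. In $K$ devoted columns, move mass $\epsilon$ from those other wrong guesses to $z$. The result is feasible, and $V$ increases by at least $\epsilon a(K(\theta-1)-1)>0$. This proves the claim.

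The groups belonging to different hubs are disjoint, so $Y$ is at least the number of hubs. A given symbol is a hub with probability
$$(1-\bar F(a))^n\;\mathbb P\Big[\mathrm{Bin}\big(n,\ \bar F(\theta a)(1-\bar F(a))^{n-1}\big)\ge K\Big],$$
which is bounded away from zero. Changing one column changes the number of hubs by at most three. The bounded differences inequality finishes the proof. ∎

The tail is *rapidly varying* if $\xi$ is unbounded above and $\bar F(\theta u)/\bar F(u)\to0$ as $u\to\infty$, for every $\theta>1$. This is Gnedenko's condition for the relative stability of sample maxima [14].

**Theorem 4.3.** *Fix a law with $\bar F(0)>0$.*

1. *$\mathfrak I(\mathscr U)/q\to0$ in probability if and only if $\xi$ is bounded above or its tail is rapidly varying.*
2. *If $\xi$ is unbounded above and $\liminf_{u\to\infty}\bar F(2u)/\bar F(u)>0$, then there is $\delta>0$ such that $\delta q\le\mathfrak I(\mathscr U)\le q/2+O(\ln q)$ whp.*

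*Proof.* We begin with sufficiency in part 1. If $\xi$ is bounded above, let $a$ be its right endpoint. Otherwise let $a=\inf\{u:\bar F(u)\le1/q\}$. In both cases, for every $\epsilon\in(0,1)$,
$$q\bar F((1-\epsilon)a)\to\infty,\qquad q\,\mathbb E(\xi-(1+\epsilon)a)_+=o(a).$$
This is immediate in the bounded case. In the unbounded case it follows from rapid variation, since $\bar F(2u)\le\bar F(u)/4$ for large $u$ implies $\mathbb E(\xi-u)_+\le2u\bar F(u)$.

Keep a fixed set of $\lceil\epsilon q\rceil$ symbols truthful. Send each other symbol to a member of this set with utility above $(1-\epsilon)a$ if there is one, and keep it truthful otherwise. This gives $\mathscr U^*\ge(1-3\epsilon)qa$ whp. On the other hand, every feasible $\mu$ has
$$V(\mu)\le(1+\epsilon)a\,(q-Y(\mu))+\sum_{z\ne x}(\mathscr U(z,x)-(1+\epsilon)a)_+ ,$$
and the last sum is $o_P(qa)$. Thus optimal solutions have $Y\le(4\epsilon+o_P(1))q$.

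For necessity, suppose the condition fails. Then there are $\theta>1$, $c>0$ and $a_j\to\infty$ with $\bar F(\theta a_j)\ge c\bar F(a_j)>0$. Apply Lemma 4.2 along $q_j=\lceil1/\bar F(a_j)\rceil$.

For part 2, take $a=\inf\{u:\bar F(u)\le1/q\}$. Then $q\bar F(a)\le1$ and $\bar F(2a)\ge c\bar F(a/2)\ge c/q$. Apply Lemma 4.2 and Proposition 4.1. ∎

### 4.2 Slowly varying tails

The tail is *slowly varying* if $\xi$ is unbounded above and $\bar F(2u)/\bar F(u)\to1$. The largest term of a sum then outweighs all the others [15], and we show that the sender becomes greedy. The counting of ordered chains in the proof follows Nguyen and Onak [16].

**Theorem 4.4.** *If the tail of $\xi$ is slowly varying, then $\mathfrak I(\mathscr U)/q\to1/e$ in probability.*

*Proof.* Regard each pair $z\ne x$ as an arc $\alpha=(x\to z)$, with weight $\mathscr U_\alpha=\mathscr U(z,x)$ and mass $\mu_\alpha=\mu(z|x)$. Two arcs *conflict* if they have the same tail, or if the head of one is the tail of the other. An arc conflicts with at most $3q$ others. By the trust constraints, conflicting arcs have total mass at most one.

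Fix $T>0$ and let $a=\inf\{u:\bar F(u)\le T/q\}$. Slow variation gives $q\bar F(a)\to T$. Call an arc *heavy* if its weight exceeds $a$. Scan the heavy arcs by decreasing weight, breaking ties at random. *Accept* an arc if it conflicts with no arc accepted earlier.

*Step 1: optimal solutions follow the scan.* Call a heavy arc $\alpha$ *dominant* if
$$\mathscr U_\alpha>\sum\big\{(\mathscr U_{\alpha'})_+:\ \alpha'\text{ conflicts with }\alpha,\ \mathscr U_{\alpha'}\le\mathscr U_\alpha\big\}.$$
Call it *clean* if it is dominant and all earlier heavy arcs that conflict with it are clean. We claim that, for optimal $\mu$, a clean arc has mass $1$ if it is accepted and mass $0$ otherwise. We use induction along the scan.

A rejected clean arc conflicts with an earlier accepted clean arc. That arc has mass $1$, so the rejected arc has mass $0$.

Let $\alpha=(x\to z)$ be clean and accepted, and suppose $\mu_\alpha=1-\epsilon<1$. Earlier arcs that conflict with $\alpha$ are clean and rejected, so they have mass $0$. The other conflicting arcs have mass at most $\epsilon$. Put all of column $x$ on $z$, make $z$ truthful, and move the mass of every arc into $x$ to the diagonal of its column. The result is feasible, and by dominance it has a larger value. This contradiction proves the claim.

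*Step 2: almost all heavy arcs are clean.* By Karamata's theorem, $\int_0^u\bar F\sim u\bar F(u)$. Therefore $\mathbb E[\xi_+;\,\xi\le u]=o(u\bar F(u))$. Given $\mathscr U_\alpha=u>a$, the sum in the definition of dominance thus has mean $o(u)$, uniformly in $u$. By Markov's inequality, the expected number of heavy arcs that are not dominant is $o(q)$.

Fix an integer $J$. A heavy arc that is not clean has one of two properties:

- it lies within $J$ conflict steps, through heavy arcs, of a heavy arc that is not dominant;
- it starts a chain of $J+1$ heavy arcs, each conflicting with, and scanned before, the previous one.

The $J$-step neighbourhood of a heavy arc is dominated by a branching process with $\mathrm{Bin}(3q,T/q)$ offspring, so its size has bounded second moment. By Cauchy–Schwarz, the first kind has expected number $o(q)$. The expected number of chains is at most $qT(3T)^J/(J+1)!$. Letting $J\to\infty$ shows that $o_P(q)$ heavy arcs are not clean.

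*Step 3: the scan.* The heavy arcs form a uniformly random sequence of $(T+o_P(1))q$ distinct arcs. After $\tau q$ steps, let $gq$ be the number of heads of accepted arcs, and $fq$ the number of symbols on no accepted arc. The next arc is accepted exactly when its tail is of the second type and its head is of either type.

The increments are bounded, and their conditional means are polynomials in $f,g$ up to $O(1/q)$. By the differential equation method [17], $(f,g)$ converges in probability to the solution of
$$f'=-f(2f+g),\qquad g'=f^2,\qquad f(0)=1,\quad g(0)=0 .$$
With $\sigma'=f$ and $\sigma(0)=0$, the solution is $f=(1-\sigma)e^{-\sigma}$ and $g=\sigma e^{-\sigma}$. Moreover $\sigma\to1$ as $\tau\to\infty$.

An arc of mass $1$ has $y=1$ at its head and $y=0$ at its tail. Steps 1 and 2 therefore give
$$g(T)-o_P(1)\le Y(\mu)/q\le g(T)+f(T)+o_P(1).$$
As $T\to\infty$, $g(T)\to1/e$ and $f(T)\to0$. ∎

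## 5. The optimal policy for uniform utilities

In this section $\xi$ is uniform on $[0,1]$. Let $\widehat{\mathcal X}(\mu)=\{z:y_z>0\}$ be the set of symbols that the receiver ever guesses. A policy that implements $\mu$ by recommending a guess uses one signal for each of them. We show that $\widehat{\mathcal X}(\mu)$ has about $q^{3/4}$ elements, and we find the second-order term of $\mathscr U^*$ along the way.

Put
$$d_{zx}=1-\mathscr U(z,x),\qquad \lambda=\sqrt{2/n},\qquad L=\ln q,\qquad \varepsilon=\sqrt{\lambda L}.$$
The sender minimizes the loss $\Lambda(\mu)=q-V(\mu)=Y(\mu)+\sum_{z\ne x}d_{zx}\mu(z|x)$. Let $\Lambda^*$ be its minimum. Lemma 2.1 with $w=1-a$ reads
$$\Lambda(\mu)\ge\sum_xa_x+\sum_zy_z\big(1-a_z-r_z(a)\big),\qquad r_z(a)=\sum_{x\ne z}(a_x-d_{zx})_+ .\tag{3}$$
The dual maximizes $\sum_xa_x$ subject to $r_z(a)\le1-a_z$ for all $z$.

We call $R_z=r_z(\lambda\mathbf 1)$ the *popularity* of $z$. The popularities are independent, with mean $1$ and variance $v\sim2\lambda/3$.

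### 5.1 Only popular symbols are recommended

To decide whether a symbol $z_0$ is recommended, we solve the dual without its row and then test that row. This leave-one-out device is familiar from the theory of random convex programs [18]. The work lies in controlling the dual solution.

Fix $z_0$ and replace every $d_{z_0x}$ by $1$. We mark objects of this modified program by $\circ$. Clearly $\Lambda^*\le\Lambda^\circ$. An event is *very likely* if it has probability $1-O(q^{-2})$.

By Bernstein's inequality and a union bound over a grid, it is very likely that every row and every column of $d$ has
$$nu\pm C(\sqrt{nuL}+L)\quad\text{entries in }[0,u],\qquad\text{for all }u\in[0,1].\tag{4}$$

**Lemma 5.1.** *Very likely, $|R_z-1|\le C\varepsilon$ and $r_z(4\lambda\mathbf 1)\le17$ for all $z$, and*
$$q\lambda(1-C\varepsilon)\le\Lambda^*\le\Lambda^\circ\le q\lambda(1+C\varepsilon)\le3/\lambda .$$

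*Proof.* The first two bounds follow by integrating (4). They show that the constant vector $\lambda(1-C\varepsilon)\mathbf 1$ is dual feasible for large $C$, which gives the lower bound on $\Lambda^*$.

By (4), each column has at least $n_0=n\lambda(1-C\varepsilon)$ entries in $[0,\lambda]$ outside row $z_0$, and their sum is at most $1+C\varepsilon$. Put $y\equiv1/n_0$ and divide the remaining mass of each column equally among these entries. This is feasible, and its loss is at most $q(2+C\varepsilon)/n_0$. Finally, $2/(n\lambda)=\lambda$. ∎

The next lemma bounds each dual variable, by leaving out a column as well.

**Lemma 5.2.** *There is $\bar u=C\lambda L$ such that, very likely, every optimal dual solution $a$ of the modified program has $a_x\le\bar u$ for all $x$.*

*Proof.* Fix $x$. Delete the variables $\mu(z|x)$ with $z\ne x$, together with their costs and the constraint that column $x$ sums to one. Keep $y_x\in[0,1]$. Let $y'$ be the diagonal of an optimal solution of this smaller program, chosen without looking at column $x$.

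The value of the smaller program is at most $\Lambda^\circ$. The proof of Lemma 2.1, applied to the remaining columns, shows that for every $a$ with $a_x\ge0$,
$$\Lambda^\circ\ge\sum_{x'\ne x}a_{x'}+\sum_zy'_z\big(1-a_z-r^\circ_z(a)\big)+\sum_{z\ne x}y'_z(a_x-d^\circ_{zx})_+ .\tag{5}$$
Taking $a=4\lambda\mathbf 1$ and using Lemma 5.1 gives $3/\lambda\ge8/\lambda-17\sum_zy'_z$. So $\sum_zy'_z\ge1/(4\lambda)$.

Condition on the other columns, and suppose that this last inequality holds. Then
$$S=\sum_{z\ne x,z_0}y'_z\,\mathbf 1[d_{zx}\le\bar u/2]$$
is a sum of independent variables in $[0,1]$, with mean at least $\bar u/(10\lambda)$. For large $C$, Chernoff's bound gives $S>2$ except with probability $O(q^{-3})$. We take a union bound over $x$.

If $a$ is dual optimal and $a_x\ge0$, then (5) gives $a_x\ge\sum_{z\ne x}y'_z(a_x-d^\circ_{zx})_+$. If $a_x>\bar u$, the right side is at least $Sa_x/2>a_x$, a contradiction. ∎

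Let $M=\lceil q^{3/4}L^4\rceil$, and let $\theta$ be the $(M+1)$-st largest popularity. For a dual vector $a$, write
$$b=a_+,\qquad h=b-\lambda\mathbf 1,\qquad H=\tfrac12\sum_x(b_x^2-\lambda^2).$$

**Lemma 5.3.** *Very likely, every optimal dual solution of the modified program satisfies*
$$\|h\|_2^2\le C\varepsilon,\qquad H\le1-\theta+Cq^{-1/4}L^{-3/4},$$
*and moreover*
$$\lambda(\Lambda^\circ-q\lambda)\le1-\theta+Cq^{-1/4}L^{-2}.\tag{6}$$

*Proof.* Let $\mathcal G$ consist of the $M$ most popular symbols other than $z_0$. Put $J_x(u)=|\{z\in\mathcal G\setminus\{x\}:d_{zx}\le u\}|$.

Condition on the unordered contents of every row. This determines $\mathcal G$. For fixed $x$, the entries $d_{zx}$ are then independent, and each is uniform on the contents of its row. By (4) for the rows, Bernstein's inequality and a union bound, it is very likely that
$$|J_x(u)/M-u|\le\eta:=C\sqrt{\bar uL/M}\qquad\text{for all }x\text{ and all }u\in[0,\bar u].$$
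Note that $q\eta^2\le Cq^{-1/4}L^{-2}$.

Let $\nu=\sum_x(-a_x)_+$. We average the dual constraints over $z\in\mathcal G$. Since $r_z(a)=r_z(b)$, and $b\le\bar u$ by Lemma 5.2,
$$1+\frac\nu M\ge\frac1M\sum_{z\in\mathcal G}R_z+\sum_x\int_\lambda^{b_x}\frac{J_x(u)}M\,du\ge\theta+H-\eta\sqrt q\,\|h\|_2 .\tag{7}$$
Since $\sum_xb_x=\Lambda^\circ+\nu$, we also have
$$H=\lambda(\Lambda^\circ-q\lambda)+\lambda\nu+\tfrac12\|h\|_2^2 .$$
Insert this in (7), and use $1/M\le\lambda/2$ and $\eta\sqrt q\|h\|_2\le\frac14\|h\|_2^2+q\eta^2$. We obtain
$$\lambda(\Lambda^\circ-q\lambda)+\tfrac12\lambda\nu+\tfrac14\|h\|_2^2\le1-\theta+q\eta^2 .$$
This proves (6). With Lemma 5.1 it also gives $\|h\|_2^2\le C\varepsilon$ and $\nu\le C\varepsilon/\lambda$. Substituting these two bounds in (7) gives the bound on $H$. ∎

**Proposition 5.4.** *Whp, $\theta\ge1+(1-o(1))\sqrt{vL/2}$, and every optimal $\mu$ has $|\widehat{\mathcal X}(\mu)|\le3M$.*

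*Proof.* Choose an optimal dual solution $a$ of the modified program without looking at row $z_0$. Condition on the other rows, and suppose that $a\le\bar u$ and $\|h\|_2^2\le C\varepsilon$. Then
$$r_{z_0}(a)-R_{z_0}=\sum_{x\ne z_0}\big[(b_x-d_{z_0x})_+-(\lambda-d_{z_0x})_+\big]$$
is a sum of independent terms. The term for $x$ has absolute value at most $|h_x|\le\bar u$, and it vanishes unless $d_{z_0x}\le\bar u$. The sum has mean at most $H+\lambda^2$ and variance at most $\bar u\|h\|_2^2\le Cq^{-3/4}L^{3/2}$. By Bernstein's inequality, it is very likely at most $H+q^{-1/3}$.

Combining this with Lemma 5.3, it is very likely that, for large $C$,
$$R_{z_0}<\theta-Cq^{-1/4}L^{-3/4}\quad\Longrightarrow\quad r_{z_0}(a)<1-a_{z_0}.$$
In that case $a$ is dual feasible for the original program. It is optimal there, because $\Lambda^*\le\Lambda^\circ$. By (3), every optimal $\mu$ then has $y_{z_0}=0$. A union bound over $z_0$ shows that whp
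$$\widehat{\mathcal X}(\mu)\subseteq\{z:R_z\ge\theta-Cq^{-1/4}L^{-3/4}\}.\tag{8}$$

Let $\bar\Phi$ be the standard normal tail, and define $\tau$ by $\bar\Phi(\tau)=2M/q$. Then $\tau\sim\sqrt{L/2}$. The summands of $R_z$ lie in $[0,\lambda]$, so the Berry–Esseen error for $R_z$ is $O(\lambda/\sqrt v)=O(q^{-1/4})=o(M/q)$. Hence $(2+o_P(1))M$ symbols have $R_z\ge1+\tau\sqrt v$, and whp $\theta\ge1+\tau\sqrt v$.

Since $\tau L^{-3/4}\to0$, we have $\bar\Phi(\tau-CL^{-3/4})\sim\bar\Phi(\tau)$. So the set in (8) has at most $3M$ elements whp. ∎

### 5.2 The recommendations are spread out

The sender would like to use only the most popular symbols. If she uses too few, however, many columns find too few attractive guesses and many find more than they need. Let $N=\lceil q^{3/4}L^{-8}\rceil$.

**Proposition 5.5.** *Whp, for every optimal $\mu$ and every set $S$ of at most $N$ symbols, $\sum_{z\in S}y_z<1/(\lambda L)$.*

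*Proof.* For $y\in[0,1]^{\mathcal X}$, put $Z_x=\sum_{z\ne x}y_z\mathbf 1[d_{zx}\le\lambda]$. We bound $\sum_x|1-Z_x|$ from above for optimal solutions, and from below for concentrated vectors.

*Upper bound.* Let $\mu$ be optimal, so that $Y\le\Lambda^*\le3/\lambda$. Put $\delta=\sqrt\varepsilon$ and $a_x=\lambda+\delta\lambda\operatorname{sgn}(1-Z_x)$. For every $d$,
$$(a_x-d)_+\le(\lambda-d)_++(a_x-\lambda)\mathbf 1[d\le\lambda]+\delta\lambda\,\mathbf 1[|d-\lambda|\le\delta\lambda].$$
By (4), each row has at most $3\delta\lambda n$ entries in the last window. So (3) and Lemma 5.1 give
$$\Lambda^*\ge q\lambda+\delta\lambda\sum_x|1-Z_x|-C\varepsilon Y .$$
Comparing with the upper bound on $\Lambda^*$ in Lemma 5.1, we get
$$\sum_x|1-Z_x|\le Cq\sqrt\varepsilon\le Cq^{7/8}L^{1/4}.\tag{9}$$

*Lower bound.* Fix a deterministic $y\in[0,1]^{\mathcal X}$ with total mass at most $3/\lambda$, and with mass at least $1/(\lambda L)-1$ on a set $S$ of size $N$. The $Z_x$ are independent, and $\mathbb E(1-Z_x)^2\le C$.

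Let $Z'_x$ be an independent copy of $Z_x$. Let $A$ be the set of $z\in S\setminus\{x\}$ whose indicators differ in the two copies. Each such $z$ belongs to $A$ independently, with probability $\pi=2\lambda(1-\lambda)$. Symmetrization and the inequalities of Khintchine, Cauchy–Schwarz and Jensen give
$$\mathbb E|1-Z_x|\ge\tfrac12\mathbb E|Z_x-Z'_x|\ge c\,\mathbb E\Big(\sum_{z\in A}y_z^2\Big)^{1/2}\ge c\,\mathbb E\sum_{z\in A}\frac{y_z}{\sqrt{|A|}}\ge\frac{c\,\pi\sum_{z\in S\setminus\{x\}}y_z}{\sqrt{1+N\pi}}\ge cq^{-1/8}L^3 .$$
Independent nonnegative variables $X_i$ satisfy $\mathbb P(\sum X_i\le\mathbb E\sum X_i-s)\le\exp(-s^2/(2\sum\mathbb EX_i^2))$ [19]. Hence
$$\sum_x|1-Z_x|\ge cq^{7/8}L^3\tag{10}$$
except with probability $\exp(-cq^{3/4}L^6)$.

At most $\exp(Cq^{3/4}L^5)$ vectors in $[0,1]^{\mathcal X}$ have at most $3M$ nonzero coordinates, all multiples of $q^{-2}$. So whp (10) holds for all such vectors that satisfy the two mass conditions.

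Suppose that an optimal $y$ violates the proposition. Round its coordinates down to multiples of $q^{-2}$. This changes its mass on $S$, and the sum in (9), by at most one each. By Proposition 5.4, the rounded vector is one of those just considered. Then (9) and (10) contradict each other. ∎

We can now state the result of this section.

**Theorem 5.6.** *Let $\xi$ be uniform on $[0,1]$. Whp, every optimal $\mu$ satisfies*
$$q^{3/4}(\ln q)^{-8}\le|\widehat{\mathcal X}(\mu)|\le4q^{3/4}(\ln q)^4 .$$
*Moreover,*
$$\mathscr U^*=q-\sqrt{2q}+(1+o_P(1))\,(q/18)^{1/4}\sqrt{\ln q}.$$

*Proof.* Theorem 3.1 gives $Y(\mu)\sim1/\lambda$. The bounds on the support then follow from Propositions 5.4 and 5.5.

Put $s=\sqrt{vL/2}$. By (6) and Proposition 5.4, whp
$$\Lambda^*\le q\lambda-(1-o(1))\,s/\lambda .$$

For the reverse inequality, fix $\gamma>0$. Bernstein's inequality gives
$$\mathbb P\big(R_z-1>(1+\gamma)s\big)\le q^{-(1+\gamma)^2/4+o(1)}.$$
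So whp fewer than $N$ symbols exceed this level. By Proposition 5.5 they carry mass less than $1/(\lambda L)$, and by Lemma 5.1 they have $R_z-1\le C\varepsilon$. Now (3) with $a=\lambda\mathbf 1$ gives
$$\Lambda^*\ge q\lambda-\lambda Y-(1+\gamma)sY-\frac{C\varepsilon}{\lambda L}=q\lambda-(1+\gamma+o_P(1))\,s/\lambda .$$
Finally, $q\lambda=\sqrt{2q}+o(1)$ and $s/\lambda\sim\sqrt{L/(3\lambda)}\sim(q/18)^{1/4}\sqrt L$. ∎

## 6. Conclusion

When the sender's utilities are independent and identically distributed, the amount she reveals is set by how much her best lies stand out. If they are nearly interchangeable, a vanishing proportion of truth supports them all. Under the regularity conditions of Theorem 3.1, a reservation value gives the exact order and constant. If they differ by constant factors, as for power tails, the receiver is right with probability bounded away from zero. For slowly varying tails that probability tends to $1/e$.

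Three questions remain open. For Pareto tails we have found the order of the informativeness, but we have not shown that $\mathfrak I/q$ converges. The largest limit point of $\mathbb E\,\mathfrak I/q$, over all fixed laws with $\bar F(0)>0$, lies between $1/e$ and $1/2$, and we do not know whether it equals $1/e$. We have also shown that about $\sqrt{q\,\mathfrak I}$ symbols are recommended only for the uniform law, and it would be interesting to know which other laws share this behaviour.
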